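# Truthful Allocation of Excludable Public Goods: Sharing Incentive and the Optimal Nash Welfare Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of divisible public goods, such as the files in a shared cache, among $n$ agents with linear utilities. There is no money, but the mechanism may block part of an agent's access. We require exact truthfulness and exact sharing incentive: no agent gains by lying, and no agent is worse off than with her own share of the capacity. We give a deterministic mechanism with both properties that obtains at least a $1/e$ fraction of the maximum Nash welfare, for any number of shared items. No mechanism with both properties guarantees a larger constant for all $n$. Our mechanism splits the agents into the cycles of a random permutation and averages the outcomes, and its running time is exponential in $n$. For equal shares, we give two further mechanisms with both properties that need exact solutions of only polynomially many convex programs. One is randomized and obtains a $1/63$ fraction of the maximum Nash welfare in expectation. The other approximates the core within a factor $O(\log n)$.

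# Chapter 1. Introduction

A file in a shared cache is a public good: one copy serves every tenant who reads it. We consider $n$ agents, $m$ divisible items with sizes, and a capacity $c$. Utilities are linear and privately known. Each agent is entitled to a share of the capacity, usually $c/n$.

Three properties are commonly asked of a mechanism in this setting. It should be truthful, it should satisfy sharing incentive (SI, also called the isolation guarantee), and it should be efficient. The usual efficiency objective is the Nash welfare, the geometric mean of the utilities [9, 16, 22]. Pu et al. [20] showed that truthfulness, SI and Pareto efficiency are incompatible. Giving each agent an isolated partition keeps the first two properties, but it can lose a factor $n$ in efficiency.

Kananian [13] responds by relaxing truthfulness, and approximately maximizes the Nash welfare with a differentially private algorithm. The cache-sharing literature instead aims to keep truthfulness and SI exact, and deters free riders by blocking some of their accesses. Its two general proposals, FairRide [20] and OpuS [22], turned out to be manipulable [22, 11]. Friedman et al. [11] obtained truthful mechanisms for the case in which only one file is shared.

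A small example shows the difficulty. The partial allocation mechanism of Cole et al. [6] is truthful and gives each agent a $1/e$ fraction of her utility at the Nash optimum. Now suppose that two tenants want two different large files. The mechanism assigns half of the cache to each file and then blocks half of each tenant's access. Both tenants would rather leave. But if tenants may leave with their shares, then one departure changes what the others can be offered, and may cause further departures. A tenant can try to steer this process by lying.

In this work, we determine how much Nash welfare is compatible with exact truthfulness and exact SI when blocking is allowed. **The best fraction that can be guaranteed for all $n$ is exactly $1/e$.** Our results are as follows.

- For arbitrary items, sizes and shares, a deterministic truthful mechanism with SI obtains a $1/e$ fraction of the maximum Nash welfare. With equal shares, it can obtain $(n!)^{1/n}/n$ (Theorems 6, 8 and 10). It solves $2^n$ convex programs.
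- No truthful mechanism with SI guarantees more than $1/e+o(1)$ as $n\to\infty$, even with equal shares and one shared item (Theorem 13).
- With equal shares, a randomized truthful mechanism with SI obtains a $1/63$ fraction in expectation from exact solutions of $O(n\log n)$ convex programs (Theorem 15).
- With equal shares, a deterministic truthful mechanism with SI lets no coalition improve its members' utilities by more than a factor $O(\log n)$ on average (Theorem 16). This implies an $O(\log n)$-approximate core. For the average, the order $\log n$ is optimal (Theorem 13).

For general linear utilities over many shared items, we know of no earlier truthful mechanism with SI that has any constant efficiency guarantee.

The main mechanism combines two ideas. First, it lets a single objective decide both who leaves and what is cached. This restores SI, and it makes each agent's logarithmic gain proportional to her marginal contribution to the objective. The objective is not concave, however, and the marginal contributions can add up to far less than its value (Lemma 9). Second, it applies this rule separately to the cycles of a random permutation. The expected marginal contributions are then Shapley values, which add up to the full value of the objective.

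We review related work in §2 and define the problem in §3. The mechanism is presented in §4. We prove its truthfulness in §5, its efficiency in §6 and its feasibility in §7. In §8 we prove the matching impossibility, and in §9 we give the two mechanisms that use polynomially many convex programs.

# Chapter 2. Related Works

## 2.1 Truthful cache allocation

Pu et al. [20] introduced probabilistic blocking for shared caches. Yu et al. [22] found a manipulation of their policy and proposed OpuS, which taxes the Nash optimum in the manner of VCG and reverts to isolation when SI fails. Friedman et al. [11] observed that OpuS is not truthful in the standard sense. For private files and one public file, they gave truthful mechanisms with efficiency about $0.83$ for two agents and $0.63$ for any number of agents. These figures measure approximate Pareto efficiency, a weaker requirement than approximate Nash welfare. Bei et al. [2] study truthful sharing of a cake, with and without blocking, for approval utilities.

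## 2.2 The core and approximate truthfulness

Kunjir et al. [16] and Fain et al. [9, 10] connect Nash welfare to the core of a public good economy. Kroer and Peters [15] compute core allocations when items have caps, without incentive constraints. Fain et al. [9], Kananian [13] and Kananian et al. [14] use differential privacy to obtain approximate truthfulness in large populations. Their mechanisms need no blocking, and they protect privacy. Ours need blocking and offer no privacy, but their truthfulness and SI are exact for every $n$ and $m$. Aziz et al. [1] study approximate truthfulness for approval utilities.

## 2.3 Techniques from mechanism design and cooperative games

Collecting a Clarke tax [5] on logarithmic utilities by discarding a fraction of a bundle is the idea of Cole et al. [6]. All our mechanisms use it. Casajus [3] expressed the potential of Hart and Mas-Colell [12] through the cycle partition of a random permutation. The resulting formula for the Shapley value [21] is Equation (9) of Casajus et al. [4]. Lemma 7 follows from that formula; what we add is its use to control Clarke taxes.

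The impossibility proof uses Myerson's payment analysis [19] with an equal-revenue distribution. It is in the spirit of the lower bounds for public projects with money by Mailath and Postlewaite [17] and Dobzinski et al. [7]. The harmonic charge in §9.3 comes from cost sharing with money [18, 8].

# Chapter 3. Problem Formulation

Let $N=\{1,\dots,n\}$ be the set of agents, and let $s\in\mathbb R^m_{>0}$ list the item sizes. Agent $i$ has a publicly known share $w_i>0$. We write $w(P)=\sum_{i\in P}w_i$ and assume $w(N)=c$. The shares are *equal* if $w_i=c/n$ for all $i$. For $b\ge0$, let
$$C(b)=\{z\in[0,1]^m : s^Tz\le b\}.$$
Inequalities, maxima and positive parts of vectors are taken coordinatewise.

An *allocation* consists of a vector $z\in C(c)$ and an access vector $a_i$ with $0\le a_i\le z$ for each agent $i$. A cache can implement it by serving a hit of agent $i$ on item $j$ with probability $a_{ij}/z_j$. Agent $i$ has a private nonzero vector $u_i\in\mathbb R^m_{\ge0}$, and her utility is $U_i=u_i^Ta_i$. A mechanism maps reported vectors to an allocation.

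**Definition 1 (Truthfulness).** *A mechanism is truthful if, whatever the others report, each agent maximizes her utility by reporting her true vector.*

**Definition 2 (Sharing Incentive).** *The isolation utility of agent $i$ is $I_i=\max\{u_i^Ty: y\in C(w_i)\}$. A mechanism satisfies SI if $U_i\ge I_i$ whenever $i$ reports truthfully.*

Note that $I_i>0$. We write $y_i$ for a vector that attains this maximum.

**Definition 3 (Nash Welfare).** *The Nash welfare of an allocation is $\mathrm{NW}=\prod_iU_i^{w_i/c}$. Its maximum over all allocations is denoted by $\mathrm{OPT}$.*

The maximum is attained without blocking, at a solution $z^*$ of
$$\text{Max.}\ \sum_i w_i\ln(u_i^Tz),\qquad\text{s.t. } z\in C(c).\tag{3.1}$$
With equal shares, this is the program studied in [13]. If $\mathrm{NW}\ge\mathrm{OPT}/\rho$, then no allocation improves every agent by a factor larger than $\rho$.

**Definition 4 (Approximate Core).** *An allocation is in the $\rho$-approximate core if there are no nonempty $S\subseteq N$ and $y\in C(w(S))$ such that $u_i^Ty\ge\rho U_i$ for all $i\in S$, with at least one strict inequality. When all $U_i$ are positive, the average gain of $S$ is*
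$$\max_{y\in C(w(S))}\ \frac1{|S|}\sum_{i\in S}\frac{u_i^Ty}{U_i}.$$

If every coalition has average gain at most $\rho$, then the allocation is in the $\rho$-approximate core.

Allocations form a convex set and utilities are linear. Hence any fixed mixture of truthful mechanisms with SI is again truthful and satisfies SI. For the same reason, a randomized mechanism can be replaced by its expectation, which does not lower the expected Nash welfare. Our impossibility result therefore also covers mechanisms that are truthful and satisfy SI only in expectation.

# Chapter 4. Algorithm

We first describe a rule for a group $G\subseteq N$ that owns the capacity $w(G)$. Some members pool their shares, and the others stay isolated.

A pool $P$ incurs a charge $\psi(P)$ in the objective. We require $\psi(\emptyset)=0$ and, for all $i\in P$,
$$\psi(P)-\psi(P\setminus i)\ \ge\ w(P\setminus i)\ln\frac{w(P)}{w(P\setminus i)},\tag{4.1}$$
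where the right side is read as $0$ if $P=\{i\}$. Two choices are useful.

- For arbitrary shares, $\psi(P)=w(P)$ satisfies (4.1), because $\ln(1+t)\le t$.
- For equal shares, $\psi(P)=\frac cn\ln(p^p/p!)$ with $p=|P|$ satisfies (4.1) with equality.

A *plan* for $G$ is a pair $(P,x)$ with $P\subseteq G$ and $x\in C(w(P))$. With $\ln0=-\infty$, its value is
$$V(P,x)=\sum_{i\in P}w_i\ln\frac{u_i^Tx}{I_i}-\psi(P).\tag{4.2}$$
Let $f(G)$ be the largest value of a plan for $G$. It is attained, by compactness and upper semicontinuity. We have $f(\emptyset)=0$. Moreover, $f$ is nondecreasing, because a plan for a group is also a plan for every larger group.

The *pool rule* chooses an optimal plan $(P,x)$ for $G$, breaking ties in any fixed way. An agent $i\in G\setminus P$ receives the access vector $y_i$. An agent $i\in P$ receives $t_ix$, where
$$t_i=\frac{I_i}{u_i^Tx}\exp\left(\frac{f(G)-f(G\setminus i)}{w_i}\right).\tag{4.3}$$
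Here $u_i^Tx>0$, since $f(G)\ge0$. All these quantities are computed from the reports.

Algorithm (1) applies the pool rule to the cycles of a permutation, viewed as sets of agents, and averages over all permutations.

> **Algorithm 1: Pools on the cycles of a permutation**
>
> 1. **parameters:** a charge $\psi$ satisfying (4.1).
> 2. **input:** $s$, and $w_i,u_i$ for every agent $i$.
> 3. **for** each permutation $\tau$ of $N$ **do**
> 4. &emsp;apply the pool rule to each cycle of $\tau$, obtaining $a_i^\tau$ for every $i$;
> 5. &emsp;$z^\tau=\max_i a_i^\tau$;
> 6. **end**
> 7. **output:** $z=\frac1{n!}\sum_\tau z^\tau$, and $a_i=\frac1{n!}\sum_\tau a_i^\tau$ for every $i$.

All the optimal plans are found by solving one convex program for each $P\subseteq N$. One may also draw a single uniformly random $\tau$ in place of averaging. We prove truthfulness, SI and feasibility for each $\tau$ separately.

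# Chapter 5. Truthfulness

We start with a formula for the utilities that holds both inside and outside the pool.

**Lemma 5.** *Under the pool rule for $G$, a truthful agent $i\in G$ has utility*
$$I_i\exp\left(\frac{f(G)-f(G\setminus i)}{w_i}\right).\tag{5.1}$$

*Proof.* For $i\in P$, this follows from (4.3). For $i\notin P$, the chosen plan is also a plan for $G\setminus i$. Thus $f(G)=f(G\setminus i)$, and (5.1) equals $I_i=u_i^Ty_i$. □

**Theorem 6.** *The pool rule and Algorithm (1) are truthful and satisfy SI.*

*Proof.* The permutations do not depend on the reports, so it suffices to consider the pool rule for a fixed group $G$. Since $f$ is nondecreasing, (5.1) is at least $I_i$. This proves SI.

Fix $i\in G$ and the reports of the others. Let $V$, $f$ and $I_i$ be computed with the true vector $u_i$. For a plan $(P,x)$ with $i\in P$, define
$$R(P,x)=\sum_{k\in P\setminus i}w_k\ln\frac{u_k^Tx}{I_k}-\psi(P)-f(G\setminus i).$$
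This number does not depend on the report of $i$. By (4.2) and (4.3), whenever the rule chooses $(P,x)$, it sets $t_i=\exp(R(P,x)/w_i)$, whatever $i$ has reported.

Now consider any report of $i$. If it leaves her outside the pool, she receives a vector in $C(w_i)$, which is worth at most $I_i$. If it leads to a plan $(P,x)$ with $i\in P$, her true utility is
$$e^{R(P,x)/w_i}\,u_i^Tx=I_i\exp\left(\frac{V(P,x)-f(G\setminus i)}{w_i}\right).$$
Since $V(P,x)\le f(G)$, in both cases her utility is at most (5.1). □

# Chapter 6. Efficiency

## 6.1 Preliminaries

An agent's expected marginal contribution to her own cycle is her Shapley value [3, 4]. We need only the following consequence, which we prove directly.

**Lemma 7.** *Let $f:2^N\to\mathbb R$ satisfy $f(\emptyset)=0$. Let $G_i$ be the cycle that contains $i$ in a uniformly random permutation of $N$. Then*
$$\sum_{i\in N}\mathbb E\,[f(G_i)-f(G_i\setminus i)]=f(N).$$

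*Proof.* A given set of size $g\ge1$ is a cycle with probability $\gamma_g=(g-1)!\,(n-g)!/n!$. The left side therefore equals
$$\sum_{G\ne\emptyset}\gamma_{|G|}\sum_{i\in G}\big(f(G)-f(G\setminus i)\big).$$
For a set $T$ of size $g$ with $1\le g<n$, the coefficient of $f(T)$ is $g\gamma_g-(n-g)\gamma_{g+1}=0$. The coefficient of $f(N)$ is $n\gamma_n=1$. □

## 6.2 Nash welfare of Algorithm (1)

**Theorem 8.** *The output of Algorithm (1) satisfies $\mathrm{NW}\ge e^{-\psi(N)/c}\,\mathrm{OPT}$. In particular, the two charges of §4 give*
$$\mathrm{NW}\ge\frac1e\,\mathrm{OPT}\ \text{ for arbitrary shares},\qquad \mathrm{NW}\ge\frac{(n!)^{1/n}}{n}\,\mathrm{OPT}\ \text{ for equal shares}.$$

*Proof.* Let $\tau$ be uniformly random and let $U_i^\tau=u_i^Ta_i^\tau$, so that $U_i=\mathbb E\,U_i^\tau$. By Jensen's inequality, Lemma 5 and Lemma 7,
$$\sum_iw_i\ln\frac{U_i}{I_i}\ \ge\ \sum_i\mathbb E\left[w_i\ln\frac{U_i^\tau}{I_i}\right]=\sum_i\mathbb E\,[f(G_i)-f(G_i\setminus i)]=f(N).$$
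The pair $(N,z^*)$ is a plan for $N$, so
$$f(N)\ge\sum_iw_i\ln\frac{u_i^Tz^*}{I_i}-\psi(N).$$
Cancelling the terms $w_i\ln I_i$ and dividing by $c$ gives $\ln\mathrm{NW}\ge\ln\mathrm{OPT}-\psi(N)/c$. □

Splitting the agents gives up opportunities to share, so it may look wasteful. The next lemma shows that without the split there is no constant guarantee. Its proof is in Appendix A.1.

**Lemma 9.** *Let the shares be equal and let $\psi(P)=w(P)$. For infinitely many $n$, there is an instance on which the pool rule for the single group $N$ has $\mathrm{NW}=O(n^{-1/3})\,\mathrm{OPT}$.*

# Chapter 7. Feasibility

It remains to check that no agent is promised more than is cached. This is the purpose of the charge $\psi$.

**Theorem 10.** *For every permutation $\tau$, the vectors $z^\tau,a_1^\tau,\dots,a_n^\tau$ form an allocation. Hence so does the output of Algorithm (1).*

*Proof.* Let $(P,x)$ be the plan chosen for a cycle $G$, and let $i\in P$. Put $P'=P\setminus i$ and $x'=\frac{w(P')}{w(P)}x$. Then $(P',x')$ is a plan for $G\setminus i$. Using (4.1), with its convention when $P'=\emptyset$, we get
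$$
\begin{aligned}
f(G\setminus i)\ge V(P',x')&=V(P,x)-w_i\ln\frac{u_i^Tx}{I_i}-w(P')\ln\frac{w(P)}{w(P')}+\psi(P)-\psi(P')\\
&\ge f(G)-w_i\ln\frac{u_i^Tx}{I_i}.
\end{aligned}
$$
By (4.3), this says that $t_i\le1$.

Every access vector in $G$ is therefore at most the maximum of $x$ and the vectors $y_i$ for $i\in G\setminus P$. This maximum lies in $[0,1]^m$ and has size at most $w(P)+w(G\setminus P)=w(G)$. Summing over the cycles gives $s^Tz^\tau\le c$. □

The result also applies to private goods, for which partial allocation [6] can give an agent less than her proportional share.

**Corollary 11.** *For finitely many divisible private goods with nonzero, nonnegative additive valuations and free disposal, there is a deterministic truthful mechanism that gives each agent $i$ at least a $w_i/c$ fraction of her value for all the goods, and obtains a $1/e$ fraction of the maximum Nash welfare.*

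*Proof.* Create one public item of size $c$ for each map $j$ from goods to agents. Let $u_{ij}$ be the value to $i$ of the goods that $j$ assigns to her. Then $I_i$ is $w_i/c$ times her value for all the goods. Every complete fractional division is a mixture of such maps, so the two maximum Nash welfares agree.

Run Algorithm (1), and give agent $i$ the fraction $\sum_{j:j(g)=i}a_{ij}$ of each good $g$. Her value is $u_i^Ta_i$. The total fraction of $g$ handed out is at most $\sum_jz_j\le1$. Theorems 6 and 8 give the claims. □

# Chapter 8. Optimality

We now show that $1/e$ cannot be improved for public goods. Let $c=n$ and $w_i=1$. There are items $0,1,\dots,n$, each of size $n$. Agent $i$ has value $n$ for item $i$, value $v_i\le n$ for the shared item $0$, and value zero for the rest. Thus $I_i=1$.

Fix $\ell\in(0,1)$ and an integer $L\ge1$ such that $K:=\ell^{-L}\le n$. Draw the $v_i$ independently from the values $\nu_k=\ell^{1-k}$, for $k=0,\dots,L$, with
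$$\mathbb P(v_i\ge\nu_k)=\ell^k.$$
For suitable parameters, the next lemma shows that the agents gain almost nothing over isolation.

**Lemma 12.** *Every truthful mechanism with SI satisfies*
$$\mathbb E\left[\frac1n\sum_i(U_i-1)\right]\le\frac{K^{3/2}}{(1-\ell)\sqrt n}.$$

*Proof.* Let $p_i=1-na_{ii}$, the part of her share that agent $i$ does not use for her own item. Then $U_i-1=v_ia_{i0}-p_i$. The capacity constraint gives
$$\sum_ip_i\ge nz_0.\tag{8.1}$$

Fix the values of the other agents. Let $\alpha_k$ and $g_k$ be the values of $a_{i0}$ and $U_i-1$ when $v_i=\nu_k$. SI gives $g_0\ge0$. An agent with value $\nu_{k+1}$ can report $\nu_k$, so truthfulness gives $g_{k+1}\ge g_k+(\nu_{k+1}-\nu_k)\alpha_k$. Taking expectations over $v_i$, we obtain
$$\mathbb E[U_i-1]\ge\sum_{k<L}\ell^{k+1}(\nu_{k+1}-\nu_k)\alpha_k=\ell(1-\ell)\sum_{k<L}\alpha_k.$$
On the other hand,
$$\mathbb E[v_ia_{i0}]=\ell(1-\ell)\sum_{k<L}\alpha_k+\ell^L\nu_L\alpha_L.$$
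We subtract, use $a_{i0}\le z_0$, and average over the other agents' values. This gives
$$\mathbb E\,p_i\le\nu_L\,\mathbb E\big[z_0\mathbf 1\{v_i=\nu_L\}\big].$$

Let $B=\nu_L\,|\{i:v_i=\nu_L\}|$. By (8.1), $n\,\mathbb E z_0\le\mathbb E[z_0B]$. The variable $B$ has mean $n\ell$ and variance at most $n\nu_L^2\ell^L\le nK$. Since $0\le z_0\le1$,
$$(1-\ell)\,n\,\mathbb Ez_0\le\mathbb E[z_0(B-n\ell)]\le\mathbb E|B-n\ell|\le\sqrt{nK}.$$
Finally, $v_i\le K$ and $\sum_ip_i\ge0$ imply $\frac1n\sum_i(U_i-1)\le Kz_0$. □

**Theorem 13.** *There is a sequence $\varepsilon_n\to0$ with the following property. For every truthful mechanism with SI for $n$ agents with equal shares, there are instances, each with only one item valued by more than one agent, on which respectively*

1. *$\mathrm{NW}\le(1/e+\varepsilon_n)\,\mathrm{OPT}$;*
2. *the average gain of $N$ is at least $(1/6-\varepsilon_n)\ln n$.*

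*Proof.* For large $n$, take $\ell=1-1/\ln n$, and let $L$ be the largest integer with $K=\ell^{-L}\le n^{1/6}$. Then $K\to\infty$ and $(1-\ell)L=(1/6-o(1))\ln n$. Hence
$$\mathbb E\ln v_i=\ln\ell+\frac{\ell\ln(1/\ell)}{1-\ell}\left(1-\frac1K\right)=1-o(1),$$
$$\mathbb Ev_i=\ell+\ell(1-\ell)L=(1/6-o(1))\ln n.$$
The bound in Lemma 12 is $o(1/K)$, because $K^{5/2}\ln n/\sqrt n\to0$.

Caching all of item $0$ gives each agent $i$ the utility $v_i$. Using $\ln U_i\le U_i-1$, we get
$$\mathbb E\ln\frac{\mathrm{NW}}{\mathrm{OPT}}\le\mathbb E\left[\frac1n\sum_i(U_i-1-\ln v_i)\right]\le-1+o(1).$$
Some instance therefore satisfies the first claim.

Since $U_i\ge1$ and $v_i\le K$, we also have $v_i/U_i\ge v_i-K(U_i-1)$. The expected average gain of $N$ is thus at least $\mathbb Ev_i-o(1)$, which proves the second claim. □

The second claim also explains why Theorem 8 bounds a mean of the utilities. First-order optimality in (3.1) gives $\frac1n\sum_iu_i^Ty/u_i^Tz^*\le1$ for all $y\in C(c)$. So a mechanism that always has $U_i\ge\beta\,u_i^Tz^*$ for all $i$ keeps the average gain of $N$ at most $1/\beta$. Under truthfulness and SI, this forces $\beta=O(1/\log n)$. The agent-by-agent guarantee of partial allocation cannot be retained.

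# Chapter 9. Computation and the Core

In this chapter the shares are equal, and we rescale the sizes so that $w_i=1$ and $c=n$. We assume that convex programs are solved exactly. Each program has size polynomial in $n$ and $m$.

## 9.1 Preliminaries

We replace the discrete choice of a pool by letting each agent top up a shared vector with her own share. For $x\in[0,1]^m$, define
$$A(x)=\{a\in[0,1]^m:s^T(a-x)_+\le1\},\qquad\sigma_i(x)=\frac1{I_i}\max_{a\in A(x)}u_i^Ta.$$
The function $\sigma_i$ is concave, because the pairs $(a,x)$ with $a\in A(x)$ form a convex set. It also satisfies
$$\sigma_i(0)=1,\qquad\max\left\{1,\frac{u_i^Tx}{I_i}\right\}\le\sigma_i(x)\le1+s^Tx.\tag{9.1}$$
For the last inequality, note that $a/(1+s^Tx)\in C(1)$ for every $a\in A(x)$.

Consider a group $G$ and a compact set of outcomes that does not depend on the reports. Each outcome $\omega$ specifies vectors $x_i(\omega)\in[0,1]^m$ for $i\in G$ and a charge $\Psi(\omega)$, all continuous in $\omega$. Choose $\omega^*$ to maximize
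$$\sum_{i\in G}\ln\sigma_i(x_i(\omega))-\Psi(\omega),\tag{9.2}$$
and let $F$ be the maximum. Let $R_i(\omega)$ be (9.2) with the term $\ln\sigma_i$ omitted, and let $F_{-i}=\max_\omega R_i(\omega)$. Write $x_i=x_i(\omega^*)$, and define
$$\pi_i=F_{-i}-R_i(\omega^*)\ge0,\qquad r_i=e^{-\pi_i}\sigma_i(x_i)=e^{F-F_{-i}}.$$
Finally, let $d_i$ be $e^{-\pi_i}$ times a vector of $A(x_i)$ that is best for the report of $i$.

**Lemma 14.** *If $i$ is truthful, then $u_i^Td_i=I_ir_i\ge I_i$, and no other report gives her a vector $d_i$ of larger true value. Moreover, $s^T(d_i-x_i)_+\le e^{-\pi_i}$.*

*Proof.* The equality holds by definition, and $\sigma_i\ge1$ gives $F\ge F_{-i}$. Neither $R_i$ nor $F_{-i}$ depends on the report of $i$. A report that leads to the outcome $\omega$ thus yields a vector of true value at most
$$e^{R_i(\omega)-F_{-i}}\,I_i\,\sigma_i(x_i(\omega))\le I_ie^{F-F_{-i}}.$$
The last claim follows from $(ta-x)_+\le t(a-x)_+$ for $t\in[0,1]$ and $x\ge0$. □

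## 9.2 A constant fraction of the Nash welfare

We charge a concave price for shared capacity. A positive capacity is then chosen only if the agents benefit enough that a random entry fee recovers it.

Let $\mathcal L=\{0\}\cup\{n/2^k:3\le k\le3+\lceil\log_2n\rceil\}$. Let $\kappa$ equal $1$ with probability $1/2$, and be uniform on $[0,1]$ otherwise.

> **Algorithm 2: A concave price for shared capacity**
>
> 1. Draw a uniformly random permutation $\tau$ of $N$.
> 2. For each cycle $G$, apply §9.1 to the outcomes $(b,x)$ with $b\in\mathcal L$ and $x\in C(b)$. Use $x_i=x$ for all $i\in G$, and $\Psi(b,x)=5\sqrt{|G|\,b}$.
> 3. Let $a_i(\kappa)=\kappa d_i$ if $\kappa r_i\ge1$, and $a_i(\kappa)=y_i$ otherwise.
> 4. **output:** $a_i=\mathbb E_\kappa\,a_i(\kappa)$ for every $i$, and $z=\max_ia_i$.

Each of the maxima $F$ and $F_{-i}$ takes one convex program per level $b$, for a total of $O(n\log n)$ programs. The expectation over $\kappa$ has a closed form.

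**Theorem 15.** *With equal shares, Algorithm (2) is feasible, truthful and satisfies SI for every $\tau$. It has $\mathbb E\,\mathrm{NW}\ge\mathrm{OPT}/63$.*

*Proof.* **Truthfulness and SI.** For each $\kappa$, a truthful agent obtains $I_i\max\{1,\kappa r_i\}$. Any other report gives her either a vector in $C(1)$ or, by Lemma 14, a vector worth at most $\kappa I_ir_i$.

**Feasibility.** Fix a cycle $G$ of size $g$, with chosen outcome $(b,x)$. For $i\in G$, put
$$\alpha_i=1-e^{-\pi_i},\qquad\beta_i=1-\frac1{r_i},\qquad\theta_i=1-\frac1{\sigma_i(x)}.$$
Since $1-\theta_i=(1-\alpha_i)(1-\beta_i)$, we have $0\le\theta_i-\beta_i\le\alpha_i$. Hence $\theta_i^2\le\beta_i^2+2\alpha_i$.

The size of $(a_i(\kappa)-x)_+$ is at most $\kappa e^{-\pi_i}$ when $\kappa r_i\ge1$, and at most $1$ otherwise. By convexity,
$$s^T(a_i-x)_+\le1-\frac{\alpha_i}2-\frac12\int_{1/r_i}^1(1-\kappa)\,d\kappa=1-\frac{\alpha_i}2-\frac{\beta_i^2}4\le1-\frac{\theta_i^2}4.$$
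The cycle thus uses capacity at most $b+g-\frac14\sum_{i\in G}\theta_i^2$. By the Cauchy–Schwarz inequality, this is at most $g$ provided that
$$\sum_{i\in G}\theta_i\ge2\sqrt{gb}.\tag{9.3}$$

Inequality (9.3) is trivial if $b=0$. If $b$ is the smallest positive level, then $b\le1$. So $\sigma_i(x)\le2$ by (9.1), and $\ln\sigma_i(x)\le\sigma_i(x)-1\le2\theta_i$. Comparing with the outcome $(0,0)$ gives $2\sum_i\theta_i\ge5\sqrt{gb}$.

In the remaining case, $(b/2,x/2)$ is an outcome. Concavity gives
$$\sigma_i(x/2)\ge\frac{\sigma_i(x)+1}2=\sigma_i(x)\left(1-\frac{\theta_i}2\right)\ge\sigma_i(x)\,2^{-\theta_i}.$$
Optimality of $(b,x)$ now implies $(\ln2)\sum_i\theta_i\ge5(1-1/\sqrt2)\sqrt{gb}$. Since $5(1-1/\sqrt2)>2\ln2$, (9.3) follows.

**Efficiency.** Let $f(G)$ now denote the maximum $F$ for the group $G$, with $f(\emptyset)=0$. All groups have the same pairs $(b,x)$ available, and the charge is nondecreasing in the size of the group. Hence $F_{-i}\le f(G\setminus i)$, and so
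$$\ln r_i\ge f(G)-f(G\setminus i).$$
Also, $U_i\ge I_ir_i\,\mathbb E\kappa=\frac34I_ir_i$. Lemma 7, followed by (9.1) for the outcome $(n/8,z^*/8)$, gives
$$\sum_i\mathbb E\ln\frac{4U_i}{3I_i}\ \ge\ f(N)\ \ge\ \sum_i\ln\frac{u_i^Tz^*}{8I_i}-\frac{5n}{\sqrt8}.$$
By Jensen's inequality, $\mathbb E\,\mathrm{NW}\ge\frac3{32}e^{-5/\sqrt8}\,\mathrm{OPT}>\mathrm{OPT}/63$. □

## 9.3 A guarantee for every coalition

Let $h_k=1+\frac12+\dots+\frac1k$, with $h_0=0$. For $\omega=(x_1,\dots,x_n)\in([0,1]^m)^n$, let $x_{(k)j}$ be the $k$th largest of $x_{1j},\dots,x_{nj}$, and let $n_j(t)=|\{i:x_{ij}>t\}|$. Define
$$H(\omega)=\sum_js_j\sum_{k=1}^n\frac{x_{(k)j}}k=\sum_js_j\int_0^1h_{n_j(t)}\,dt.$$
By the rearrangement inequality, $H$ is a maximum of linear functions with nonnegative coefficients. It is therefore convex, nondecreasing and subadditive. It is also a nonnegative combination of sums of largest coordinates, so it has a linear programming description of polynomial size.

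> **Algorithm 3: A harmonic charge**
>
> 1. Apply §9.1 to the group $N$, with all outcomes $\omega\in([0,1]^m)^n$ and $\Psi=2H$.
> 2. **output:** $a_i=d_i$ for every $i$, and $z=\max_ia_i$.

This algorithm solves $n+1$ convex programs.

**Theorem 16.** *With equal shares, Algorithm (3) is feasible, truthful and satisfies SI. Every coalition $S$ has average gain at most $e(1+2h_{|S|})$. In particular, the output is in the $e(1+2h_n)$-approximate core.*

*Proof.* Lemma 14 gives truthfulness and SI.

We next show that $\pi_i\le1$. Let $\omega'$ maximize $R_i$, and let $0<t<1$. By the concavity of $R_i$ and $\sigma_i$, the objective (9.2) at $(1-t)\omega^*+t\omega'$ is at least $F+t\pi_i+\ln(1-t)$. This cannot exceed $F$. Letting $t\to0$ gives $\pi_i\le1$.

Let $\Delta_i$ be the decrease in $H(\omega^*)$ when $x_i$ is replaced by $0$. That replacement raises $R_i$ by $2\Delta_i$, so $\pi_i\ge2\Delta_i$. Moreover,
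$$\Delta_i=\sum_js_j\int_0^{x_{ij}}\frac{dt}{n_j(t)},\qquad\text{and hence}\qquad\sum_i\Delta_i=s^T\max_ix_i.$$
Since $0\le\pi_i\le1$, we have $e^{-\pi_i}\le1-\pi_i/2\le1-\Delta_i$. Lemma 14 now gives $s^Tz\le\sum_i(\Delta_i+e^{-\pi_i})\le n$, which proves feasibility.

Finally, fix $S$ and $y\in C(|S|)$. Replace $x_i$ by $(1-t)x_i+ty$ for each $i\in S$. By monotonicity and subadditivity, $H$ rises by at most $t\,h_{|S|}\,s^Ty\le t\,h_{|S|}|S|$. By concavity and (9.1), the new value of $\sigma_i$ is at least $(1-t)\sigma_i(x_i)+t\,u_i^Ty/I_i$. Optimality of $\omega^*$, with $t\to0$, gives
$$\sum_{i\in S}\left(\frac{u_i^Ty}{I_i\sigma_i(x_i)}-1\right)\le2h_{|S|}|S|.$$
The bound on the average gain follows, because $U_i=e^{-\pi_i}I_i\sigma_i(x_i)\ge I_i\sigma_i(x_i)/e$. □

Mixing Algorithms (1) and (3) with weights $1-\varepsilon$ and $\varepsilon$ combines their guarantees.

**Corollary 17.** *With equal shares and any $\varepsilon\in(0,1)$, there is a deterministic truthful mechanism with SI that has $\mathrm{NW}\ge(1-\varepsilon)\,\mathrm{OPT}/e$, and under which every coalition has average gain at most $e(1+2h_n)/\varepsilon$.*

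Two questions remain open. The first is whether the fraction $1/e$ can be reached in polynomial time. The second is whether truthfulness and SI allow a constant-factor approximate core. The logarithmic lower bound in Theorem 13 concerns the average gain, so it does not rule this out.

# References

[1] Haris Aziz, Patrick Lederer, and Jeremy Vollen. Approximate strategyproofness in approval-based budget division. arXiv:2605.11736, 2026.

[2] Xiaohui Bei, Xinhang Lu, and Warut Suksompong. Truthful cake sharing. arXiv:2112.05632, 2021.

[3] André Casajus. Potential, value, and random partitions. *Economics Letters*, 125(2), 2014.

[4] André Casajus, Yukihiko Funaki, and Frank Huettner. Random partitions, potential, value, and externalities. arXiv:2402.00394, 2024.

[5] Edward H. Clarke. Multipart pricing of public goods. *Public Choice*, 11, 1971.

[6] Richard Cole, Vasilis Gkatzelis, and Gagan Goel. Mechanism design for fair division: Allocating divisible items without payments. In *EC*, 2013.

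[7] Shahar Dobzinski, Aranyak Mehta, Tim Roughgarden, and Mukund Sundararajan. Is Shapley cost sharing optimal? *Games and Economic Behavior*, 108, 2018.

[8] Shahar Dobzinski and Shahar Ovadia. Combinatorial cost sharing. In *EC*, 2017.

[9] Brandon Fain, Ashish Goel, and Kamesh Munagala. The core of the participatory budgeting problem. In *WINE*, 2016.

[10] Brandon Fain, Kamesh Munagala, and Nisarg Shah. Fair allocation of indivisible public goods. In *EC*, 2018.

[11] Eric J. Friedman, Vasilis Gkatzelis, Christos-Alexandros Psomas, and Scott Shenker. Fair and efficient memory sharing: Confronting free riders. In *AAAI*, 2019.

[12] Sergiu Hart and Andreu Mas-Colell. Potential, value, and consistency. *Econometrica*, 57(3), 1989.

[13] Pouya Kananian. *Private Allocation of Public Goods*. Master's thesis, University of Waterloo, 2022.

[14] Pouya Kananian, Arnesh Sujanani, and Seyed Majid Zahedi. Asymptotically fair and truthful allocation of public goods. arXiv preprint, 2024.

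[15] Christian Kroer and Dominik Peters. Computing Lindahl equilibrium for public goods with and without funding caps. arXiv:2503.16414, 2025.

[16] Mayuresh Kunjir, Brandon Fain, Kamesh Munagala, and Shivnath Babu. ROBUS: Fair cache allocation for data-parallel workloads. In *SIGMOD*, 2017.

[17] George J. Mailath and Andrew Postlewaite. Asymmetric information bargaining problems with many agents. *Review of Economic Studies*, 57(3), 1990.

[18] Hervé Moulin and Scott Shenker. Strategyproof sharing of submodular costs: Budget balance versus efficiency. *Economic Theory*, 18(3), 2001.

[19] Roger B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.

[20] Qifan Pu, Haoyuan Li, Matei Zaharia, Ali Ghodsi, and Ion Stoica. FairRide: Near-optimal, fair cache sharing. In *NSDI*, 2016.

[21] Lloyd S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*, 1953.

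[22] Yinghao Yu, Wei Wang, Jun Zhang, Qizhen Weng, and Khaled Ben Letaief. OpuS: Fair and efficient cache sharing for in-memory data analytics. In *ICDCS*, 2018.

# Appendix A. Lemmas

## A.1 Proof of Lemma 9

*Proof.* Let $q$ be a large prime. Put $k=q^3$, $n=c=q^3+q^2$ and $\mu=3/(2k)$. All items have size $n$. We measure amounts in units of capacity, and values per unit of capacity. Write $\ln_+t=\max\{0,\ln t\}$.

There is one *main* agent for each polynomial of degree at most two over $\mathbb F_q$, and one *minor* agent for each point of $\mathbb F_q^2$. For each polynomial $j$ there is a shared item. It is worth $1$ to every main agent except $j$, it is worth $\mu$ to the $q$ points on the graph of $j$, and it is worthless to everyone else. Each minor agent also has an item of her own, worth $1$ to her alone. All isolation utilities equal $1$.

Consider an optimal plan for $N$. Suppose that it spends $X\eta_j$ on shared item $j$, where $X\le n$ and $\sum_j\eta_j=1$. For a point $p$, let $\eta(p)$ be the total weight of the graphs through $p$. The plan's charge is at least its spending, and $\ln(v+b)-b\le\ln_+v$ for $v,b\ge0$. Applying this inequality to the spending $b$ on each minor agent's own item gives
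$$f(N)\le\sum_j\ln_+\big(X(1-\eta_j)\big)+\sum_p\ln_+\big(\mu X\eta(p)\big)-X.\tag{A.1}$$

Pooling $k-1$ main agents on one item shows that $f(N)\ge(k-1)(\ln(k-1)-1)>k\ln2$. Hence $X>2$. At least $k-1$ indices have $\eta_j\le1/2$, so the right side of (A.1) is nondecreasing in $X$ on $[2,k-1]$. We may therefore assume that (A.1) holds with $k-1\le X\le n$. Then $\lambda:=\mu X$ lies in $[1.4,1.6]$, and $1/3\le\ln\lambda\le1/2$.

For $t\in[0,1]$ we have $\ln_+(\lambda t)\le t^2\ln\lambda$, because $(1-t^2)/2\le-\ln t$. Put $\delta=1-\max_j\eta_j$. Two distinct graphs meet in at most two points, so
$$\sum_p\eta(p)^2\le q\sum_j\eta_j^2+2\le q(1-\delta)+2.$$
Substituting these bounds into (A.1) gives
$$f(N)\le\big[(k-1)\ln X+q\ln(\mu X)-X\big]+\ln_+(n\delta)-\frac{q\delta}3+1.$$

Fix any main agent $i$. The bracket is largest at $X=k-1+q$. There it equals the value of the plan that pools the other main agents with the points on the graph of $i$, and spends everything on item $i$. So the bracket is at most $f(N\setminus i)$. Also, $\ln_+(n\delta)-q\delta/3\le\ln(3n/q)$. By Lemma 5, every main agent has utility at most $3en/q$. Every minor agent has utility at most $n$.

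In comparison, spend one unit on each minor agent's own item and one unit on each shared item. This gives every main agent $k-1$ and every minor agent at least $1$. Therefore
$$\frac{\mathrm{NW}}{\mathrm{OPT}}\le\left(\frac{3en}{q(k-1)}\right)^{q/(q+1)}n^{1/(q+1)}=O(1/q)=O(n^{-1/3}).\qquad\square$$
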